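# A Trichotomy for Incremental Consistent Query Answering under Denial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent database that receives $m$ updates may become inconsistent. Queries are then answered over its S-repairs, the maximal consistent subsets. We ask for which constraints the earlier consistent state makes this easy, whatever the query. We answer this for all finite sets of denial constraints with order comparisons over the rationals, in data complexity, and for queries that may also use unconstrained relations. There are three classes. In the first, every first-order query is fixed-parameter tractable in $m$. In the second, every first-order query has a first-order rewriting for each fixed $m$, but some conjunctive query is coW[1]-hard. In the third, some conjunctive query is coNP-complete after a single insertion. The classes are characterized by two finite patterns of conflicts, and also by the growth of the number of repairs. The classification is decidable, and recognizing the first class is $\Pi_2^P$-complete.

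## 1 Introduction

In *consistent query answering* (CQA), a query is accepted as true in an inconsistent database when it holds in all the repairs of that database [2]. Lopatenko and Bertossi [13] introduced an *incremental* version of the problem, in which the inconsistency comes from a short sequence of $m$ updates to a consistent instance.

For denial constraints they found a contrast between two semantics. Under *C-repairs*, which delete as few tuples as possible, incremental CQA is in PTIME for each fixed $m$. For conjunctions of literals it is also fixed-parameter tractable in $m$. Under *S-repairs*, which delete an inclusion-minimal set of tuples, they constructed constraints and a conjunctive query for which one insertion makes the problem coNP-hard. They left the parameterized complexity under S-repairs for further study.

Their construction produces constraints of a special form. It does not say whether a given set of constraints is affected, and small changes in a constraint can matter a great deal.

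**Example 1.** Consider the constraint
$$\forall u\,z\,z'\,x\,y\ \neg\big(T(u)\wedge P(z,x)\wedge P(z',y)\wedge x\ne y\wedge\gamma\big)$$
for three choices of $\gamma$, and an updated instance with $n$ tuples.

(a) Let $\gamma$ be empty. An S-repair either has no $T$-tuples or keeps a single value in the second column of $P$. There are at most $n+1$ S-repairs, however many updates were made.

(b) Let $\gamma$ be $u=z=z'$. Conflicts stay inside groups of tuples with the same first value, and only the groups touched by an update can be inconsistent. So there are at most $(n+1)^m$ S-repairs. Inserting $T(1),\dots,T(m)$ into $\{P(i,j): i\le m,\ j\le N\}$ produces at least $N^m$ of them.

(c) Let $\gamma$ be $z=z'$. Inserting the single tuple $T(0)$ into $\{P(i,0),P(i,1): i\le N\}$ produces more than $2^N$ S-repairs. □

This suggests a question that, to our knowledge, has not been considered: *for which sets of denial constraints does a recent consistent state make CQA tractable for all queries?* Constraints are chosen when a schema is designed, usually before the queries are known, so a guarantee for all queries is the useful one at that stage.

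We prove that the three behaviors in Example 1 are the only ones. Which one occurs depends on two finite patterns, called *switches* and *grids*, defined in Section 2. In the table, $d\ge3$ bounds the number of database atoms in a constraint.

| The constraints have | S-repairs after $m$ updates | Incremental CQA |
|---|---|---|
| no switch and no grid | at most $(m+1)^{O(m^{d-2})}n^{O(1)}$ | FPT for every first-order query |
| a grid but no switch | at most $2^{m^{O(1)}}n^{O(m^{d-2})}$, with an unbounded exponent of $n$ in the worst case | first-order rewritable for each fixed $m$; coW[1]-hard for some conjunctive query |
| a switch | $2^{\Omega(n)}$ in the worst case, already for $m=1$ | coNP-complete for some conjunctive query, already for $m=1$ |

In particular, if one update always leaves polynomially many S-repairs, then so does any fixed number of updates.

Section 3 proves the upper bounds. The main difficulty is to make the exponent of $n$ independent of $m$ in the first row, and we do this with a piercing theorem for unions of intervals. Section 4 proves the lower bounds. There the constraints are given and cannot be tailored to a reduction, so we extract the gadgets from the patterns. Section 5 shows that the classification is decidable, and derives a dichotomy for static CQA.

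Except for the problem of classifying the constraints themselves, all results concern data complexity. The hard queries use one relation on which there are no constraints. A problem is in FPT if it can be solved in time $f(m)\,n^{O(1)}$ for a computable $f$. A coW[1]-hard problem is not in FPT unless $\mathrm{FPT}=\mathrm{W}[1]$. We refer to [7] for parameterized complexity and to [8] for Ramsey's theorem.

## 2 Incremental CQA and Patterns of Conflicts

An *instance* is a finite set of *tuples*, i.e. ground atoms, whose values are rational numbers. The set of values in $I$ is $\mathrm{adom}(I)$. We write $[k]$ for $\{1,\dots,k\}$.

A *denial constraint* has the form $\forall\bar x\,\neg(A_1\wedge\dots\wedge A_r\wedge\gamma)$. Here $r\ge1$, the $A_i$ are database atoms, and $\gamma$ is a conjunction of comparisons $=,\ne,<,\le$ between constants and variables of the $A_i$. We fix a finite set $IC$ of denial constraints. Let $K$ be the set of its constants, $d\ge3$ a bound on $r$, and $a$ a bound on the arities of its relations.

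A *conflict* is a minimal inconsistent set of tuples, and has at most $d$ elements. The S-repairs of $I$, from now on just *repairs*, are its maximal consistent subsets [5].

Queries are boolean and first-order. They may use comparisons and are evaluated over the active domain. They may also mention relations that do not occur in $IC$. Tuples of such relations belong to every repair, so we ignore them when we count or describe repairs.

**Definition 1.** (a) *Incremental CQA* for a query $Q$ is the following problem [13]. Given a consistent instance and a sequence of at most $m$ insertions, deletions and attribute changes, decide whether $Q$ holds in every repair of the updated instance. The parameter is $m$.

(b) An instance $I$ is *$m$-close* if it is a disjoint union $D\cup E$, with $D$ consistent and $|E|\le m$. □

Each update creates at most one new tuple, so the updated instance is $m$-close. Conversely, every $m$-close instance arises from at most $m$ insertions. In all bounds, $n\ge2$ is the number of tuples and $m\ge1$. Hidden constants may depend on $IC$, and in running times also on $Q$.

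A *list* is a finite sequence of tuples, which we also read as a set. Its *shape* is its sequence of relation names. An *entry* is a position in the list together with an attribute. Let $B$ be a finite set of values. Two lists have the same *type over $B$* if they have the same shape and agree on the outcome ($<$, $=$ or $>$) of every comparison between two entries, and between an entry and an element of $B\cup K$. The *type* of a list is its type over $\emptyset$. Lists of the same type are both consistent or both inconsistent.

An array $(p_{ij})$ of lists is *homogeneous* if:

- the concatenation $p_{ij}p_{i'j'}$ has one and the same type for all $i<i'$ and all $j,j'$; and
- $p_{ij}p_{ij'}$ has one and the same type for all $i$ and all $j<j'$.

A position $u$ is *fixed* if the tuple $p_{ij}[u]$ does not depend on $j$.

A sequence $(p_i)$ is *homogeneous* if $p_ip_{i'}$ has the same type for all $i<i'$. In a sequence, position $u$ is *fixed* if $p_i[u]$ does not depend on $i$. In both cases the remaining positions, and the tuples in them, are *moving*. A *stretching* is a homogeneous array or sequence of another size with the same types of pairs.

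**Lemma 1.** Consider a homogeneous $d\times d$ array, or a homogeneous sequence of length $d$.

(a) It has stretchings of every size, computable in time polynomial in that size.

(b) In a stretching, a tuple at a moving position of one cell occurs in no other cell.

**Proof:** (a) Prescribe all comparisons among the entries of the new cells and the elements of $K$ according to the given types of pairs. Any three entries lie in at most three cells. Since $d\ge3$, the relative position of these cells also occurs in the given object. Hence the prescription is a total preorder. We realize it by placing equally spaced rationals in the intervals determined by $K$.

(b) Suppose the tuple at position $u$ of one cell occurs in another cell. In a large stretching, choose two cells in the same relative position, such that the first can be shifted by one column (by one index, for a sequence) without changing that relative position. The shifted cell then has the same tuple at position $u$. So $u$ is fixed. □

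**Definition 2.** A *switch* is a homogeneous sequence $p_i=x_iy_i$, $i\in[d]$, of lists of at most $d$ distinct tuples, with all $x_i$ of the same length, such that:

- (S1) each $p_i$ is inconsistent;
- (S2) $s_1\cup\dots\cup s_d$ is consistent whenever $s_i\in\{x_i,y_i\}$ for all $i$;
- (S3) the set of all moving tuples is consistent. □

**Definition 3.** A *grid* is a homogeneous $d\times d$ array of lists of at most $d$ distinct tuples, such that:

- (G1) the union of each row is inconsistent;
- (G2) $p_{1j_1}\cup\dots\cup p_{dj_d}$ is consistent for all $j_1,\dots,j_d$;
- (G3) the set of all moving tuples is consistent. □

A conflict can always be covered by $d$ cells. Therefore these conditions carry over to stretchings, with at least $d$ columns in the case of (G1).

**Example 2.** (Example 1 continued.) The constraint in (c) has the switch $x_i=T(0)\,P(3i,3i+1)$, $y_i=P(3i,3i+2)$. The constraint in (b) has the grid $p_{ij}=T(i)\,P(i,\,i+j/4)$, where $d=3$. In both, the moving tuples are the $P$-tuples. □

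## 3 Upper Bounds for Incremental CQA

Throughout this section $I=D\cup E$ is $m$-close. The *$E$-pattern* of a list records its length, the positions that hold tuples of $E$, and those tuples. Lists of length at most $d$ with at most $d-2$ positions in $E$ have $O(m^{d-2})$ possible $E$-patterns. If all lists of a homogeneous sequence in $I$ have the same $E$-pattern, then its moving tuples lie in $D$, and so they form a consistent set.

### 3.1 Splitting families of lists

We use the following theorem of Alon [1], who credits earlier bounds to Gyárfás and Lehel, Tardos, and Kaiser. *Consider a finite family of sets, each a union of $\ell$ closed intervals of the real line. If it has no $r+1$ pairwise disjoint members, then some set of at most $2\ell^2r$ points meets all its members.*

A *bundle* is a finite set of at least two lists of the same shape and of length at most $d$. A set $B$ of values *splits* a bundle if, at some entry, two of its lists compare differently with some $b\in B$.

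Bundles $W_1,\dots,W_d$ of the same shape are *aligned* if the following holds. For $i<i'$, the outcome of comparing an entry of $p\in W_i$ with an entry of $p'\in W_{i'}$ depends only on the two entries, and not on $i,i',p,p'$.

**Lemma 2.** There is a constant $M$ with the following property. Every finite family of bundles of one shape either contains $d$ aligned bundles, or has all its bundles split by a single set of at most $M$ values occurring in the family.

**Proof:** A list has at most $\ell=da$ entries. The *range* of an entry in a bundle is the closed interval between the least and the greatest value it takes. The *span* of a bundle is the union of those of its ranges that are not single points. The span is nonempty, and any point in it splits the bundle.

Let $r$ be a large constant. If there are no $r$ bundles with pairwise disjoint spans, Alon's theorem gives at most $2\ell^2r$ points that meet all spans. Move each useful point down to the nearest value occurring in the family. It stays in every range that contained it. This gives the second alternative.

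Otherwise, take $r$ bundles with pairwise disjoint spans. Draw an arc from $W$ to $W'$ if a one-point range of $W$ lies in the span of $W'$. Out-degrees are at most $\ell$, so there are at least $r/(2\ell+1)$ bundles with no arcs between them. Two ranges from different bundles among these are disjoint, or are the same single point. Thus comparisons between different bundles do not depend on the lists chosen.

Order these bundles, and color each pair by the outcomes of these comparisons. There are at most $3^{\ell^2}$ colors. For large enough $r$, Ramsey's theorem gives $d$ aligned bundles. □

### 3.2 Constraints without switches

In the absence of switches, every repair can be obtained by a selection condition with few constants.

**Lemma 3.** Suppose $IC$ has no switch. For every repair $R$ of $I$ there is a set $B\subseteq\mathrm{adom}(I)$ of size $O(m^{d-2})$ such that any two tuples of $I$ with the same type over $B$ are both in $R$ or both outside $R$.

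**Proof:** Consider the pairs $t\in D\cap R$, $t'\in D\setminus R$ that have the same type over $\mathrm{adom}(E)$. For each such pair, the maximality of $R$ gives a list $y$ of distinct tuples of $R$ such that $t'y$ is a conflict.

The list $y$ is not contained in $E$. Otherwise $t'y$ would have the type of the consistent list $ty$. Hence $y$ has at most $d-2$ tuples from $E$. Form the bundle $\{ty,\,t'y\}$, and color it by the type and the $E$-pattern of $t'y$. There are $O(m^{d-2})$ colors.

Suppose that $d$ bundles $\{t_iy_i,\,t_i'y_i\}$ of one color are aligned, and put $x_i=t_i'$. The sequence $x_iy_i$ is homogeneous and satisfies (S1). It satisfies (S3) because its lists share their $E$-pattern.

For (S2), take a list $s_1\cdots s_d$ with $s_i\in\{t_i',y_i\}$, and replace each chosen $t_i'$ by $t_i$. The type does not change, because $t_i$ and $t_i'$ have the same type and the bundles are aligned. The new list lies in $R$, so it is consistent. We have found a switch, a contradiction.

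By Lemma 2, the bundles of each color are therefore split by at most $M$ values. Let $B$ consist of all these values together with $\mathrm{adom}(E)$. The two lists of a bundle differ only in their first tuple, so every pair $t,t'$ considered above has different types over $B$. The remaining pairs in $(D\cap R)\times(D\setminus R)$ already differ over $\mathrm{adom}(E)$. Finally, a tuple of $E$ is the only tuple with its type over $B$. □

**Theorem 1.** Suppose $IC$ has no switch.

(a) Every $m$-close instance has at most $2^{m^{O(1)}}n^{O(m^{d-2})}$ repairs. For every first-order query, incremental CQA can be solved within a time bound of the same form.

(b) For every first-order query $Q$ and every $m$ there is a first-order sentence $Q_m$, with comparisons, such that an $m$-close instance satisfies $Q_m$ iff all its repairs satisfy $Q$.

**Proof:** (a) There are $n^{O(m^{d-2})}$ choices for the set $B$ of Lemma 3, and $m^{O(1)}$ types of tuples over each $B$. A repair is determined by $B$ and a set of types. We enumerate these candidates, keep those that are repairs, and evaluate the query on each.

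(b) For fixed $m$, let $L$ bound $|B|$. A set of types over $b_1,\dots,b_L$ is described by a quantifier-free selection condition $\sigma(\bar b)$, and there are finitely many such conditions. A first-order formula $\mathit{Rep}_\sigma(\bar b)$ says that the selected tuples are consistent and that adding any other tuple of $I$ violates $IC$. Let $Q^\sigma(\bar b)$ be $Q$ relativized to the selected tuples. For nonempty instances take
$$Q_m:=\bigwedge_\sigma\forall\bar b\,\big(\mathit{Rep}_\sigma(\bar b)\rightarrow Q^\sigma(\bar b)\big).$$
The empty instance is handled by one more conjunct. □

### 3.3 Constraints without switches and grids

When grids are also excluded, a number of values independent of $m$ determines a repair, up to a number of possibilities independent of $n$.

A *chain* is a homogeneous sequence $q_1,\dots,q_d$ of lists in $I$, each of length at most $d$, whose union is inconsistent and whose moving tuples lie in $D$. It *touches* a repair $R$ if $q_j\subseteq R$ for some $j$. In that case $q_j$ is consistent, so the lists are not all equal, and they form a bundle.

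**Lemma 4.** Suppose $IC$ has no grid. There is a constant $c$, independent of $m$, such that for every repair $R$ some set $B_R\subseteq\mathrm{adom}(I)$ of size at most $c$ splits all chains that touch $R$.

**Proof:** Color each chain touching $R$ by the type of $q_1q_2$. The number of colors is constant. Suppose that $d$ chains of one color are aligned, and use them as the rows of an array. The array is homogeneous and satisfies (G1) and (G3).

All lists in the array have the same type, and the rows are aligned. Hence all the concatenations $p_{1j_1}\cdots p_{dj_d}$ have the same type. One of them lies in $R$, which gives (G2). After removing positions that repeat a tuple within a list, we have a grid, a contradiction. So Lemma 2 supplies $M$ splitting values for each color. □

**Lemma 5.** Suppose $IC$ has no switch. Let $|B|\le c$ and $E'\subseteq E$. There are at most $(m+1)^{O(m^{d-2})}$ repairs $R$ such that $R\cap E=E'$ and $B$ splits all chains that touch $R$.

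**Proof:** Enumerate these repairs as $R_1,R_2,\dots$. For $j<j'$, the union $R_j\cup R_{j'}$ contains a conflict. List one as $x_{jj'}y_{jj'}$, with $x_{jj'}\subseteq R_j$ and $y_{jj'}\subseteq R_{j'}$. The conflict has a tuple outside $R_j$ and another outside $R_{j'}$. Both lie in $D$, because the two repairs agree on $E$. So the conflict has at most $d-2$ tuples from $E$.

Color the pair $j<j'$ by the $E$-patterns of $x_{jj'}$ and $y_{jj'}$. This uses at most $\kappa=O(m^{d-2})$ colors, where we take $\kappa\ge2$. Let $L$ be a large constant. If there are at least $\kappa^{\kappa L}$ repairs, then $L$ of the indices span pairs of a single color. We show that this is impossible.

Color each 4-element set of these $L$ indices by the type over $B$ of the concatenation of its six conflicts, in lexicographic order. The number of colors is now constant. For large enough $L$, Ramsey's theorem leaves $3d+2$ indices whose 4-element subsets all have the same color. Rename them $1,\dots,3d+2$, and for $i\in[d]$ put
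$$x_i=x_{3i-2,\,3i-1},\qquad y_i=y_{3i-2,\,3i-1},\qquad x_i'=x_{3i-1,\,3i},\qquad q_i=x_i'y_i .$$
Notice that $q_i\subseteq R_{3i-1}$. The second coloring gives three facts.

1. All conflicts $x_{jj'}y_{jj'}$ with $j'\le3d$ have the same type over $B$, since $j,j'$ are the first two elements of some 4-element set.
2. All $q_i$ have the same type over $B$, since $3i-2,3i-1,3i$ are the first three elements of some 4-element set.
3. For $i<i'$, compare an entry of $x_i$, $x_i'$ or $y_i$ with an entry of $x_{i'}$, $x_{i'}'$ or $y_{i'}$. The outcome does not depend on $i,i'$, and does not change when an $x$ is replaced by the corresponding $x'$. Indeed, the two lists are always indexed by $(j_1,j_2)$ and $(j_3,j_4)$ with $j_1<j_2<j_3<j_4$.

Thus $(x_iy_i)$ and $(q_i)$ are homogeneous sequences. By the first coloring, their moving tuples lie in $D$.

If $q_1\cup\dots\cup q_d$ is inconsistent, then $(q_i)$ is a chain touching $R_2$. By fact 2 it is not split by $B$, contrary to our assumption.

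So $q_1\cup\dots\cup q_d$ is consistent. By facts 1 and 3, a list $s_1\cdots s_d$ with $s_i\in\{x_i,y_i\}$ keeps its type when each chosen $x_i$ is replaced by $x_i'$. It then lies in $q_1\cup\dots\cup q_d$, so it is consistent. Hence $(x_iy_i)$ is a switch, again a contradiction. □

From these two lemmas we obtain

**Theorem 2.** Suppose $IC$ has no switch and no grid. Then every $m$-close instance has at most $(m+1)^{O(m^{d-2})}n^{O(1)}$ repairs, and incremental CQA is in FPT for every first-order query.

**Proof:** There are at most $(an+1)^c$ choices for $B_R$ and $2^m$ choices for $R\cap E$. Lemma 5 bounds the number of repairs for each choice.

The repairs are the complements of the minimal transversals of the hypergraph of conflicts, whose edges have size at most $d$. For fixed $d$, these transversals can be listed in time polynomial in the size of the hypergraph and their number [6]. We list them and evaluate the query on each repair. □

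## 4 Lower Bounds for Incremental CQA

A stretched switch or grid has many repairs, but most of them need not resemble the intended choices. A conjunctive query is also limited: to make it false, a repair has only to avoid certain small sets of tuples. We first describe instances on which this is enough, and then construct them.

### 4.1 Selectors

**Definition 4.** A *$(k,N)$-selector* is an instance $J$ with a subset $V$. Each $t\in V$ has a *coordinate* $i(t)\in[k]$ and a nonempty interval of integers $\Lambda(t)\subseteq[N]$. We require:

- (i) For every $z\in[N]^k$, the set $R_z=(J\setminus V)\cup\{t\in V: z_{i(t)}\in\Lambda(t)\}$ is a repair of $J$.
- (ii) For all $i,j$ there is a set $V_{ij}\subseteq V$ of at most two tuples such that $V_{ij}\subseteq R_z$ iff $z_i=j$.
- (iii) Every repair of $J$ contains a tuple of each relation that occurs in $V$. □

By (i) and (ii), $J$ has at least $N^k$ repairs.

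An input of the problem CHOICE consists of $k$, $N$, and a collection of *forbidden* conjunctions, each of one to three conditions $z_i=j$. A *solution* is a $z\in[N]^k$ that satisfies none of these conjunctions. For $N=2$ this expresses 3SAT. With parameter $k$ it expresses CLIQUE on $N$ vertices: for $i\neq i'$, forbid $z_i=j\wedge z_{i'}=j'$ whenever $j,j'$ are equal or nonadjacent.

**Lemma 6.** For all relations $P_1,\dots,P_r$ there is a conjunctive query $Q$, with one new unconstrained relation $F$, that has the following property. Take an input of CHOICE and a $(k,N)$-selector $J$ whose set $V$ uses exactly $P_1,\dots,P_r$. In polynomial time one can compute a set $J_F$ of $F$-tuples such that some repair of $J\cup J_F$ falsifies $Q$ iff the input has a solution.

**Proof:** Call a set *bad* if it is of one of two kinds:

1. a pair of tuples of $V$ with the same coordinate and disjoint intervals;
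2. the union of the sets $V_{ij}$ over the conditions of a forbidden conjunction.

Bad sets have at most six tuples. Let
$$Q:\quad\exists\bar x\ \Big(F(\bar x_{11},\dots,\bar x_{r6})\wedge\bigwedge_{s\le r}\ \bigwedge_{l\le6}P_s(\bar x_{sl})\Big).$$
Consider all lists of six $P_1$-tuples, followed by six $P_2$-tuples, and so on, taken from $J$ with repetitions allowed. Put the values of such a list in $J_F$ iff the list includes a bad set.

The repairs of $J\cup J_F$ are the sets $R\cup J_F$, with $R$ a repair of $J$. By (iii), a bad subset of $R$ can be padded to one of these lists inside $R$. So $Q$ holds in $R\cup J_F$ iff $R$ includes a bad set.

If $z$ is a solution, then $R_z$ includes no bad set. Conversely, let $R$ be a repair with no bad subset. For each $i$, the intervals of the tuples of $R\cap V$ with coordinate $i$ intersect pairwise. Hence they have a common point $z_i$, chosen arbitrarily if there are no such tuples. Then $R\subseteq R_z$, and maximality gives $R=R_z$. By (ii), $z$ is a solution. □

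### 4.2 Describing subinstances by words

Fix a homogeneous sequence or array as in Lemma 1, with no repeated tuple inside a list. Let $\Pi$ be its set of moving positions. A *letter* is a subset of $\Pi$. A *row* is a word of letters; in the case of a sequence we allow only one-letter rows. A *configuration* is a finite sequence of rows. We write $\langle v\rangle$ for the configuration with the single row $v$. Thus $\langle v^2\rangle$ has one row, and $\langle v\rangle^2$ has two.

A configuration $Z=\langle v_1\rangle\cdots\langle v_k\rangle$ denotes a subset $[\![Z]\!]$ of a large enough stretching. For each $i\in[k]$ it contains:

- the fixed tuples of row $i$; and
- for each $j$, the tuples of $p_{ij}$ at the positions in the $j$-th letter of $v_i$.

For a sequence, read $p_{i1}$ as $p_i$. By Lemma 1(b), different occurrences of moving positions denote different tuples. We call $Z$ consistent if $[\![Z]\!]$ is.

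Write $v\le w$ if the nonempty letters of $v$ can be matched, in order, with distinct letters of $w$ that include them. Write $X\le Z$ if the rows of $X$ can be matched, in order, with distinct rows of $Z$ that are $\ge$ them. By homogeneity, if $X\le Z$ and $Z$ is consistent, then $X$ is consistent.

The *profile* of a row $w$ is the set of rows $v\le w$ with at most $d$ letters. The *profile* of a configuration $Z$ is the set of $X\le Z$ with at most $d$ rows, each of at most $d$ letters. We write $\sim$ for equality of profiles. This is a variant of Simon's congruence on words [17]. It has three properties.

- (P1) There are finitely many profiles, and they grow with $\le$. In particular, $v\le v'\le v''$ and $v\sim v''$ imply $v\sim v'$.
- (P2) The relation $\sim$ is preserved by concatenation on either side, for rows and for configurations. Also, $v\sim w$ implies $\langle v\rangle\sim\langle w\rangle$.
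- (P3) A configuration is consistent iff all members of its profile are.

Property (P2) holds because a matching into a concatenation splits into matchings into the factors. Property (P3) holds because a conflict has at most $d$ tuples.

A set $\mathcal S=\{v_1,\dots,v_r\}$ of rows is *free after* $X$ if $XZ$ is consistent for every configuration $Z$ with rows in $\mathcal S$. Put $Y_{\mathcal S}=(\langle v_1\rangle\cdots\langle v_r\rangle)^d$. The next lemma finds a context in which any row that can be used once can be used arbitrarily often.

**Lemma 7.** If $\mathcal S$ is free after $X_0$, there is $X\ge X_0$ such that:

(a) $\mathcal S$ is free after $X$;

(b) for every row $v$, if $X\langle v\rangle Y_{\mathcal S}$ is consistent, then $\mathcal S\cup\{v\}$ is free after $X$.

**Proof:** Among the $X\ge X_0$ that satisfy (a), choose one with an inclusion-maximal profile. Suppose $X\langle v\rangle Y_{\mathcal S}$ is consistent, and let $Z$ have its rows in $\mathcal S$. Every member of the profile of $X\langle v\rangle Z$ is $\le X\langle v\rangle Y_{\mathcal S}$. By (P3), $\mathcal S$ is free after $X\langle v\rangle$. The choice of $X$ now gives $X\langle v\rangle\sim X$.

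The same argument applies to every row of $\mathcal S$. By (P2) and induction, $XZ\sim X$ for all $Z$ with rows in $\mathcal S\cup\{v\}$. As $X$ is consistent, (b) follows. □

### 4.3 Constraints with a switch

**Lemma 8.** If $IC$ has a switch, then for every $k$ one can construct in polynomial time a 1-close $(k,2)$-selector with $O(k)$ tuples. The relations occurring in $V$ do not depend on $k$.

**Proof:** Discard fixed positions from the switch, one at a time, for as long as the union of its $d$ lists can be kept inconsistent. By (S3), some fixed tuple $t^*$ remains. Deleting $t^*$ makes the union consistent, and this stays true in every stretching. So all subsets of stretchings are 1-close. We use this trimmed sequence from now on. It still satisfies (S2).

Call $(X_0,\alpha,\beta)$ *good* if $\{\alpha,\beta\}$ is free after $X_0$ and $X_0\langle\alpha\cup\beta\rangle^d$ is inconsistent. A good triple exists. Take $X_0$ empty, and let $\alpha$ and $\beta$ be the moving positions of $x_i$ and $y_i$, respectively. Freeness follows from (S2), applied with two extra indices that choose $x$ and $y$ and so supply all the fixed tuples.

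Choose a good triple with $|\alpha\triangle\beta|$ minimum, and put $\gamma=\alpha\cup\beta$. Neither $\alpha$ nor $\beta$ equals $\gamma$. Take $X$ from Lemma 7 for $\{\alpha,\beta\}$, and put $Y=Y_{\{\alpha,\beta\}}$ and $X'=X\langle\alpha\rangle\langle\beta\rangle$. Define
$$J=[\![\,X'\,\langle\gamma\rangle^k\,Y\,]\!].$$
Let $V$ consist of the tuples at positions in $\alpha\triangle\beta$ in the $k$ displayed rows $\gamma$. A tuple in the $i$-th of them has coordinate $i$. Its interval is $\{1\}$ if its position is in $\alpha$, and $\{2\}$ otherwise.

(i) The set $R_z$ replaces each of these rows by $\alpha$ or $\beta$, so it is consistent. Suppose a tuple of $J$ can be added to it. By symmetry, assume that this turns a row $\alpha$ into $\alpha'=\alpha\cup\{u\}$, with $u\in\beta\setminus\alpha$. Then $X\langle\alpha'\rangle Y$ is consistent. By Lemma 7(b), the triple $(X,\alpha',\beta)$ is good. Its symmetric difference is smaller, a contradiction.

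(ii) For $V_{i1}$ take a tuple of the $i$-th row at a position in $\alpha\setminus\beta$. For $V_{i2}$ take one at a position in $\beta\setminus\alpha$.

(iii) Let $u\in\alpha\setminus\beta$; the other case is symmetric. The set $\{\alpha\setminus\{u\},\beta\}$ is free after $X'$ and has a smaller symmetric difference. So $X'\langle\gamma\setminus\{u\}\rangle^d$ must be consistent.

Let $J_u$ be obtained from $J$ by deleting position $u$ in all rows after $X'$. By (P3), $J_u$ is consistent. All the deleted tuples belong to one relation $P$, and $J_u$ still has a $P$-tuple, in the row $\alpha$ of $X'$. A subset of $J$ without $P$-tuples is thus a proper subset of $J_u$, and is not a repair. □

**Theorem 3.** Suppose $IC$ has a switch. Then for every $k$ some 1-close instance with $O(k)$ tuples has at least $2^k$ repairs. For some conjunctive query, incremental CQA is coNP-complete when the update is a single insertion.

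**Proof:** Use Lemma 8, and reduce the complement of 3SAT by Lemma 6. The initial instance is $(J\setminus\{t^*\})\cup J_F$, and the update inserts $t^*$. Membership in coNP holds because repairs can be checked in polynomial time. □

### 4.4 Constraints with a grid

**Lemma 9.** If $IC$ has a grid, then for all $k,N$ one can construct in polynomial time an $O(k)$-close $(k,N)$-selector with $O(kN)$ tuples. The relations occurring in $V$ do not depend on $k,N$.

**Proof:** The *support* of a row is the union of its letters. Call $(X_0,w_0)$ *good* if $\{w_0\}$ is free after $X_0$ and $X_0\langle w_0^d\rangle^d$ is inconsistent. By (G1) and (G2), the empty configuration and the one-letter row $\Pi$ form a good pair. Choose a good pair whose support $\Omega$ has minimum size.

Among the rows $w\ge w_0$ with support $\Omega$ such that $\{w\}$ is free after $X_0$, choose one with an inclusion-maximal profile. Take $X$ from Lemma 7 for $\{w\}$, and put $Y=\langle w\rangle^d$. Lemma 7(b) and the choice of $w$ give:

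$(*)$ If $v\ge w$ has support $\Omega$ and $X\langle v\rangle Y$ is consistent, then $v\sim w$.

Moreover $w^d\not\sim w$, because $X_0\langle w\rangle^d$ is consistent and $X_0\langle w^d\rangle^d$ is not.

Write $w=\alpha_1\cdots\alpha_h$. For each $g\in[h]$, choose a maximal $\lambda_g\subseteq\alpha_g$ with $\lambda_gw\sim w$, and a maximal $\rho_g\subseteq\alpha_g$ with $w\rho_g\sim w$. These exist, since the empty letter qualifies. Put $\lambda=\lambda_1\cdots\lambda_h$ and $\rho=\rho_1\cdots\rho_h$. By (P2), attaching any number of letters $\lambda_g$ on the left and $\rho_g$ on the right preserves the profile of $w$. Hence
$$w^{(j)}:=\lambda^{j-1}\,w\,\rho^{N-j}\ \sim\ w\qquad\text{for all } j\in[N].$$
Also $\lambda\ne w$ and $\rho\ne w$, since otherwise $w^d\sim w$.

Put $X'=X\langle w\rangle$, and define
$$J=[\![\,X'\,\langle w^N\rangle^k\,Y\,]\!].$$
Let $V$ consist of the moving tuples in the $k$ displayed rows $w^N$. Consider the tuple $t$ in the $i$-th of these rows, in its $j$-th copy of $w$, at position $u$ of the letter $\alpha_g$. Its coordinate is $i$. Its interval $\Lambda(t)$ contains $j$, all $j'>j$ if $u\in\lambda_g$, and all $j'<j$ if $u\in\rho_g$. Then
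$$R_z=[\![\,X'\,\langle w^{(z_1)}\rangle\cdots\langle w^{(z_k)}\rangle\,Y\,]\!].$$

(i) This configuration has the profile of $X\langle w\rangle^{k+1}Y$, so it is consistent. Suppose a tuple of $J$ can be added to it. This turns some $w^{(z_i)}$ into a row $v$. By symmetry, assume that a letter $\lambda_g$ to the left of $w$ has been enlarged to $\lambda'$, with $\lambda_g\subsetneq\lambda'\subseteq\alpha_g$. By $(*)$, $v\sim w$. Since $w\le\lambda'w\le v$, (P1) gives $\lambda'w\sim w$. This contradicts the maximality of $\lambda_g$.

(ii) In the $j$-th copy of $w$ in the $i$-th displayed row, take one tuple that is missing from $\lambda$ and one that is missing from $\rho$. Their intervals intersect exactly in $\{j\}$. Let these tuples form $V_{ij}$.

(iii) Let $u\in\Omega$, and obtain $w'$ by removing $u$ from all letters of $w$. The set $\{w'\}$ is free after $X'$, and $w'$ has a smaller support. So $X'\langle (w')^d\rangle^d$ must be consistent. By (P3), deleting position $u$ from $J$ in all rows after $X'$ leaves a consistent set. This set retains a tuple at position $u$, in the last row of $X'$. We conclude as in Lemma 8.

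Finally, $J$ has $k+O(1)$ rows, each with at most $d$ fixed tuples. By (G3), deleting these tuples leaves a consistent set. □

**Theorem 4.** Suppose $IC$ has a grid. Then for all $k,N$ some $O(k)$-close instance with $O(kN)$ tuples has at least $N^k$ repairs. For some conjunctive query, incremental CQA is coW[1]-hard, even with insertions only. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(m)\,n^{o(m)}$ for any computable $f$.

**Proof:** Use Lemma 9, and reduce the complement of CLIQUE by Lemma 6. The update inserts the fixed tuples of $J$. The reduction runs in polynomial time and has $m=O(k)$. CLIQUE is W[1]-hard [7], and under ETH it has no $f(k)N^{o(k)}$ algorithm [4]. □

For constraints with at most three database atoms that have a grid but no switch, Theorems 1 and 4 match. Under ETH, the best exponent of $n$ for the hardest queries is $\Theta(m)$.

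## 5 The Classification and Its Complexity

Combining the upper and lower bounds, we obtain

**Theorem 5.** Let $IC$ be a finite set of denial constraints with order comparisons over the rationals. Queries may use unconstrained relations.

(a) $IC$ has no switch and no grid iff, for some $f$ and $c$, all $m$-close instances have at most $f(m)\,n^c$ repairs. If $\mathrm{FPT}\ne\mathrm{W}[1]$, this is also equivalent to each of the following:

- incremental CQA is in FPT for all conjunctive queries;
- incremental CQA is in FPT for all first-order queries.

(b) $IC$ has no switch iff 1-close instances have polynomially many repairs, iff this holds for $m$-close instances for each fixed $m$. If $\mathrm P\ne\mathrm{NP}$, this is also equivalent to each of the following:

- incremental CQA with one insertion is in PTIME for all conjunctive queries;
- incremental CQA is first-order rewritable for all first-order queries and each fixed $m$.

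**Proof:** Part (b) follows from Theorems 1 and 3. In (a), Theorem 2 gives all the implications from the absence of patterns. For the converses, a switch rules out the counting bound by Theorem 3. A grid rules it out by Theorem 4, on fixing $k>c$ and letting $N$ grow. The same two theorems rule out FPT algorithms, since $\mathrm P=\mathrm{NP}$ would imply $\mathrm{FPT}=\mathrm W[1]$. □

The counting characterizations show that the classes do not depend on the choice of the bound $d$. They also place the constraints of Example 1(a), (b), (c) in the first, second and third class, respectively.

Constraints with at most two database atoms, including functional dependencies, are always in the first class. For them, every conflict involving a tuple of $D$ consists of that tuple and one tuple of $E$. So a repair is determined by its intersection with $E$, and there are at most $2^m$ repairs.

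We now let the constraints and their schema be the input.

**Theorem 6.** Deciding whether $IC$ has a switch is $\Sigma_2^P$-complete. Deciding whether it has neither a switch nor a grid is $\Pi_2^P$-complete. In particular, the class of $IC$ is computable.

**Proof:** Take the least admissible $d$. A switch or grid has at most $d^3$ tuples. Only the order of their values relative to each other and to $K$ matters, so it has a description of polynomial size. Homogeneity can be checked in polynomial time. Conditions (S1) and (G1) are in NP, and the other conditions are in coNP. This gives both upper bounds.

For hardness, take a formula $\Phi=\forall x_1\dots x_r\,\exists\bar y\,\varphi$, with $\varphi$ in 3CNF and three distinct variables in each clause. Deciding the truth of such formulas is $\Pi_2^P$-complete. Use unary relations $X_1,\dots,X_r,T,P,P'$, and a ternary relation $C_l$ for each clause $l$. Let $\bar v_l$ be the variables of clause $l$. Let $\Theta$ be the set of ground atoms $C_l(\bar b)$ such that $\bar b\in\{0,1\}^3$ satisfies clause $l$. The constraints, universally closed, are:

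1. one-atom constraints that forbid values other than 0 and 1 in the $X_i$ and the $C_l$;
2. $\neg\big(\bigwedge_iX_i(x_i)\wedge\bigwedge_lC_l(\bar v_l)\big)$;
3. $\neg\big(\bigwedge_iX_i(x_i)\wedge\bigwedge\Theta\wedge T(0)\wedge P(z)\wedge P'(z)\big)$.

If $\Phi$ is true, every set that violates constraint 3 also violates 1 or 2. Then tuples of $T,P,P'$ are in all repairs, and the other non-boolean tuples are in none. Only finitely many tuples remain, so the number of repairs is bounded by a constant. By Theorem 5, there is no switch and no grid.

If $\Phi$ fails at $b_1,\dots,b_r$, then the instance
$$\{X_i(b_i): i\in[r]\}\ \cup\ \Theta\ \cup\ \{P(j),P'(j): j\in[N]\}$$
is consistent. Inserting $T(0)$ produces at least $2^N$ repairs. By Theorem 5, there is a switch. □

The same arguments classify *static* CQA, where the input is an arbitrary instance. A *weak switch* is defined like a switch, but without condition (S3).

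**Theorem 7.** If $IC$ has no weak switch, static CQA is first-order rewritable for every first-order query. Otherwise it is coNP-complete for some conjunctive query, which may use an unconstrained relation.

**Proof:** In Lemma 3, the consistency of $D$ is used only to obtain (S3). If there is no weak switch, that proof applies to any instance, with $D=I$ and $E=\emptyset$, and gives a set $B$ of constant size. The rewriting in Theorem 1(b) then works for all instances.

In Lemma 8, (S3) is used only in the initial trimming, to obtain 1-closeness. Without that step, a weak switch still yields $(k,2)$-selectors. Lemma 6 then gives the hardness. □

Thus, assuming $\mathrm P\ne\mathrm{NP}$, a bound on the number of updates turns an intractable set of constraints into a tractable one exactly when that set has a weak switch but no switch.

## 6 Conclusions

We have classified all finite sets of denial constraints with order comparisons by the cost of answering queries over S-repairs after a few updates. For C-repairs no such classification is needed. A bounded search tree shows that an $m$-close instance has at most $d^m$ C-repairs, so all first-order queries are fixed-parameter tractable. Assuming $\mathrm{FPT}\ne\mathrm W[1]$, Theorem 5(a) identifies the constraints for which S-repairs share this property.

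The closest combinatorial result is due to Yolov [18]. Extending a theorem of Balas and Yu on graphs [3], he shows that hypergraphs of bounded rank with no large matching minor have polynomially many maximal independent sets. Our switches are homogeneous relatives of those minors, and the division between polynomial and exponential counts is in the spirit of his theorem. His exponent grows with the size of the excluded minor, which here grows with $m$. It therefore does not separate our first two classes. Grids are modeled on the indiscernible arrays of classification theory [16].

Other classifications in CQA concern individual queries under primary keys [11], or the complexity of counting repairs under functional dependencies [12]. Parameterized analyses have used treewidth [9] and structural parameters of the query [10]. Pfandler and Sallinger [15] bound the distance from the database to the repairs under consideration. We bound only the distance to some consistent instance, and keep all S-repairs, however far away they are. Judging a fixed theory by its hardest query follows the approach of Lutz and Wolter to ontologies [14].

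Our classification concerns the hardest query for given constraints. Individual queries can be easy in all three classes. The proofs also depend on the built-in predicates being order comparisons, and do not cover arithmetic.

Two questions remain about the middle class. For $d\ge4$, we do not know whether the exponent $O(m^{d-2})$ in Theorem 1 can be lowered to $O(m)$. We have also not determined the exact level of its hardest conjunctive queries in the W-hierarchy.
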